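# The Minimal Lag for Self-Training Interval Observers of Partially Unknown Bounded-Jacobian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an interval observer can learn unknown Lipschitz dynamics from its own estimates. The state stays in a known box, the known inputs are arbitrary, the noise is bounded, and the known dynamics range over all maps with given Jacobian bounds. An observer has *lag* $D$ if measurements more than $D$ steps old survive only through a state set and pointwise bounds on the unknown function. We characterize the best worst-case noise gain at every lag. It is finite exactly when the noise-free error dynamics have no nontrivial *self-confirming family*. In that case, and without excitation, the state and model errors of an explicit observer exceed $\epsilon$ only $O(\epsilon^{-n})$ times in dimension $n$, for $\epsilon$ above a multiple of the noise bound. At lag one, which existing designs use, learning does not improve the worst-case gain at all. Some finite lag gives a finite gain whenever unlimited memory does. For a detectable linear known part with one unknown function and no zeros on the unit circle, the minimal lag is at least the relative degree plus a peak index of the unstable zeros, with equality for small Lipschitz constants. It is unbounded already in dimension three.

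## I. Introduction

Safety-critical monitoring requires state bounds that hold with certainty, even when part of the dynamics is unknown. If that part depends on unmeasured states, the only training data are the observer's own estimates. State intervals then produce bounds on the model, and these produce the next state intervals. The basic question is whether this loop contracts or merely confirms its initial uncertainty.

*Literature review.* Guaranteed envelopes of a Lipschitz function from noisy samples were developed in [3], [4]. Convergence rates are known for Lipschitz interpolation [5] and for parametric set-membership identification [6], [7], with measured regressors or states. Recent set-valued estimators for unknown dynamics assume an injective sensing matrix [8], or assume that the learned models bracket the truth [9]. Joint state and model estimation has also been analyzed for observable canonical forms [10], [11], which have no zero dynamics.

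If the unknown term is treated as an arbitrary input, no learning takes place. For linear systems, estimation then requires strong detectability [12], possibly with an inversion delay bounded by the state dimension [13]. Unstable zeros off the unit circle can be inverted noncausally [14].

The closest works are those of Khajenejad, Jin and Yong [2] and Khajenejad and Jin [1], whose interval observers train on their own framers. They establish correctness and monotone model bounds, and give sufficient conditions for stability. They do not determine when the loop actually learns.

*Contributions.* We answer this question in the worst case over a class of known dynamics with given Jacobian bounds, on a bounded domain and with arbitrary known inputs.

1. We characterize the optimal noise gain among all observers of lag $D$, and construct an observer that attains it (Theorem 1).
2. We give a necessary and sufficient condition for this gain to be finite. Under it, the observer learns at the optimal order, with a lag independent of the desired accuracy (Theorem 2).
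3. The optimal gain at lag one is attained without learning. A finite lag gives a finite gain whenever any observer does (Theorem 3).
4. For a detectable linear known part and small Lipschitz constants, one linear program decides whether a lag suffices. For one unknown function we solve this program in terms of the zeros (Theorems 4 and 5).

Our notion of a sound update is that of abstract interpretation [15], and the term "self-confirming" is borrowed from game theory [16]. The linear test is analogous to the convergence criterion for chaotic relaxation [17].

## II. Preliminaries

*Notation.* We fix any norm $\|\cdot\|$ on the state space $\mathbb R^n$, and use the maximum norm on $\mathbb R^p$ and $\mathbb R^l$. The norm of a tuple is the largest norm of its entries. The radius of a set is the supremum of the norms of its elements. Vector inequalities and $|\cdot|$ are entrywise. We fix $\kappa_1,\dots,\kappa_p>0$ and put $\bar\kappa=\max_j\kappa_j$.

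**Definition 1 (Samples & Tubes).** A *sample* is a nonempty bounded set $S\subset\mathbb R^n\times\mathbb R^p$. Put
$$\overline h^S_j(z)=\sup_{(z',\eta)\in S}\big(\eta_j+\kappa_j\|z-z'\|\big),\qquad \underline h^S_j(z)=\inf_{(z',\eta)\in S}\big(\eta_j-\kappa_j\|z-z'\|\big).$$
The *tube* of $S$ is $\mathcal T(S)=\{(z,\eta):\underline h^S(z)\le\eta\le\overline h^S(z)\}$.

Both envelopes are $\kappa_j$-Lipschitz. They change by at most $(1+\bar\kappa)\tau$ when $S$ moves by Hausdorff distance $\tau$. The tube contains $S$, grows with $S$, and commutes with translations and nonzero scalings. If each $h_j$ is $\kappa_j$-Lipschitz and the graph of $h$ meets $S$, then the whole graph lies in $\mathcal T(S)$.

**Definition 2 (Bounded-Jacobian Class).** Given matrices $A,C$ and $\Delta_f,\Delta_g\ge0$, the class $\mathcal F$ consists of all pairs $f:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^l$ with
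$$|f(z)-f(z')-A(z-z')|\le\Delta_f|z-z'|,\qquad |g(z)-g(z')-C(z-z')|\le\Delta_g|z-z'|.$$

These are the Lipschitz maps with Jacobians in $A\pm\Delta_f$ and $C\pm\Delta_g$. The class is preserved by translations, locally uniform limits, and the *rescaling* $(f,g)\mapsto(\lambda f(\cdot/\lambda),\lambda g(\cdot/\lambda))$, $\lambda>0$.

**Proposition 1 (Patching).** Every box with nonempty interior contains disjoint cubes $c_i+[-\varrho_i,\varrho_i]^n$, $i\ge1$, with the following property. For any $(f_i,g_i)\in\mathcal F$ there is one $(f,g)\in\mathcal F$ such that
$$f(c_i+e)-f(c_i)=f_i(e)-f_i(0)\quad\text{for all } i \text{ and } \|e\|_\infty\le\varrho_i,$$
and likewise for $g$.

*Proof.* Take an interior point $c$, a small $\varrho>0$, $\varrho_i=4^{-i}\varrho$ and $c_i=c+4\varrho_i\mathbf 1$. Points of cubes $i\ne i'$ differ by at least $\varrho_i+\varrho_{i'}$ in every coordinate. Define $\phi(c_i+e)=f_i(e)-f_i(0)-Ae$. Since $|\phi|\le\varrho_i\Delta_f\mathbf 1$ on cube $i$, we have $|\phi(z)-\phi(z')|\le\Delta_f|z-z'|$ on the union of the cubes. A real Lipschitz function on a subset of a pseudometric space extends with the same constant [18]. Apply this to each row and put $f(z)=Az+\phi(z)$. The same argument gives $g$. ∎

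**Proposition 2 (Backward Orbits).** Let $(e_s)_{s\le0}$ be bounded, with $e_{s+1}=Ze_s$. Its span is $Z$-invariant, and all eigenvalues of $Z$ on the span have modulus at least one.

*Proof.* Since $e_s=Z^me_{s-m}$ for all $m$, the component of $e_s$ in the stable spectral subspace vanishes. On the complementary spectral subspace $Z$ is invertible. The span is invariant under this inverse, and hence under $Z$. ∎

## III. Problem Formulation

***System Assumptions.*** Consider
$$z_{k+1}=f(z_k)+Bh(z_k)+u_k+w_k,\qquad y_k=g(z_k)+v_k,\tag{1}$$
where $B\in\mathbb R^{n\times p}$ is injective and $h$ is unknown. The model of [1] has $z=(x,d)$, $B=[0\ \ I]^\top$, $u=0$, and no noise in the equation for $d$.

**Assumption 1.** The pair $(f,g)\in\mathcal F$, the matrix $B$ and the signals $u,y$ are known. The noise satisfies $\|w_k\|,\|v_k\|\le\delta$ with $\delta$ known. The state stays in a known compact box $\mathcal Z$ with nonempty interior. The input is otherwise arbitrary.

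**Assumption 2.** The map $h$ belongs to the class $\mathcal H$ of maps $\mathbb R^n\to\mathbb R^p$ whose $j$th component is $\kappa_j$-Lipschitz and bounded in absolute value by a known $\beta>0$.

Trajectories satisfying both assumptions are *admissible*. A causal observer is *correct* if its framers enclose the truth on every admissible trajectory.

**Definition 3 (Lag-$D$ Observer).** Let $D\ge1$. The memory at stage $t$ is a set $X_t$ and model framers $\underline h_t,\overline h_t$. Initially $X_0=\mathcal Z$ and $\overline h_0=-\underline h_0=\beta\mathbf 1$. Stage $t$ is executed at time $t+D$.

An *explanation* at stage $t$ consists of a map $h'\in\mathcal H$ with $\underline h_t\le h'\le\overline h_t$, and states $z'_t,\dots,z'_{t+D}\in\mathcal Z$ with $z'_t\in X_t$. Together they must satisfy (1) on $[t,t+D]$, for the observed $u,y$ and some noise bounded by $\delta$.

A *lag-$D$ observer* is any rule for choosing state framers and the next memory such that every explanation satisfies
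$$\underline z_{t+D}\le z'_{t+D}\le\overline z_{t+D},\qquad z'_{t+1}\in X_{t+1},\qquad \underline h_{t+1}\le h'\le\overline h_{t+1}.\tag{2}$$

Such an observer is correct by induction. Its computations and the shape of $X_t$ are unrestricted, but it may discard only what its stated memory and the recent data rule out. The framer arguments of [1], [2] are inductions of this type with $D=1$, up to the choice of noise sets: a box is propagated one step and then stored as data without later revision.

The state and model errors at time $k\ge D$ are
$$\varepsilon^z_k=\|\overline z_k-\underline z_k\|_\infty,\qquad \varepsilon^h_k=\|\overline h_{k-D+1}(z_k)-\underline h_{k-D+1}(z_k)\|.$$
An observer, which may depend on $(f,g)$ and $\delta$, has *gain* $\gamma$ if $\limsup_k\varepsilon_k^z\le\gamma\delta$ for every $\delta>0$ and every admissible trajectory.

**Problem 1 (Minimal Lag).** Find the least gain that lag-$D$ observers can guarantee throughout $\mathcal F$, and the least $D$ for which it is finite.

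## IV. Self-Training Interval Observers

### A. Observer Design & Self-Confirming Families

A *window* at stage $t$ consists of pairs $(z'_s,\eta'_s)$, $t\le s<t+D$, and a last state $z'_{t+D}$. Let $W_t$ be the set of windows with states in $\mathcal Z$ that satisfy, at all applicable times $s$,
$$\begin{aligned}&z'_t\in X_t,\qquad \underline h_t(z'_s)\le\eta'_s\le\overline h_t(z'_s),\\ &\|z'_{s+1}-f(z'_s)-B\eta'_s-u_s\|\le\delta,\qquad \|g(z'_s)-y_s\|\le\delta.\end{aligned}\tag{3}$$
Let $G_t$ be the set of first pairs of these windows. The proposed observer is
$$\begin{aligned}&[\underline z_{t+D},\overline z_{t+D}]=\text{the smallest box containing their last states},\\ &X_{t+1}=\text{the set of their second states},\\ &\overline h_{t+1}=\min(\overline h_t,\overline h^{G_t}),\qquad \underline h_{t+1}=\max(\underline h_t,\underline h^{G_t}).\end{aligned}\tag{4}$$
Every explanation gives a window in $W_t$, so the graph of its $h'$ meets $G_t$. Hence (2) holds. By induction, $W_t$ is compact and contains the true window.

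To describe errors, take a sequence $(f_s,g_s)\in\mathcal F$ with $\|f_s(0)\|,\|g_s(0)\|\le\delta$. A *motion of level $\delta$* on an integer interval consists of states $e_s$, and values $\eta_s$ at all times except the last, such that
$$\|e_{s+1}-f_s(e_s)-B\eta_s\|\le\delta,\qquad\|g_s(e_s)\|\le\delta.\tag{5}$$
Zero is always a motion. Subtracting the true window from a window in $W_t$ gives a motion for
$$f_s(e)=f(z_s+e)-f(z_s)-w_s,\qquad g_s(e)=g(z_s+e)-y_s.\tag{6}$$

**Definition 4 (Self-Confirming Family).** Take such maps and uniformly bounded samples $S_s\ni0$, for $s\in\mathbb Z$. A motion on $(-\infty,t+D]$ is *confirmed at stage $t$* if
$$(e_s,\eta_s)\in S_s\quad(s\le t),\qquad (e_s,\eta_s)\in\mathcal T(S_s)\quad(t<s<t+D).\tag{7}$$
These data form a *self-confirming family* of lag $D$ and level $\delta$ if each point of each $S_t$ is the pair at time $t$ of a motion confirmed at stage $t$.

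The family is *trivial* if every $S_t=\{0\}$. Its *spread* is the supremum of $\|e_{t+D}-e'_{t+D}\|_\infty$ over all $t$ and all motions $e,e'$ confirmed at stage $t$.

In words, the errors in the samples create enough model uncertainty to hide those same errors for $D$ steps. We say "family" for short, and use four elementary facts.

- Confirmed motions are uniformly bounded, by Lipschitz growth over their last $D$ steps. A diagonal argument therefore lets us replace each $S_s$ by its closure.
- A motion confirmed at stage $t$, suitably truncated, is confirmed at every earlier stage. Also, a family of lag $D+1$ is a family of lag $D$.
- Rescaling a family by $\lambda>0$ multiplies its level and spread by $\lambda$.
- At level zero, a trivial family has only zero confirmed motions, because $e_s=0$ forces $\eta_s=0$ and $e_{s+1}=0$. A nontrivial family has positive spread, because a nonzero pair has $e_t\ne0$ or $e_{t+1}=B\eta_t\ne0$.

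Define
$$\begin{aligned}\gamma_D&=\text{the supremum of the spreads of families of lag }D\text{ and level }1,\\ D^*&=\text{the least }D\text{ for which every family of lag }D\text{ and level }0\text{ is trivial}.\end{aligned}$$
Either may be infinite. Both depend only on $\mathcal F$, $B$, the $\kappa_j$ and the norm.

**Lemma 1 (Limits of Windows).** For each $i\ge1$, take a sequence of maps in $\mathcal F$ and compact sets $E^i_t\ni0$ of windows, $|t|\le i+D$, with a common bound on all radii. Let $S^i_t$ be the set of first pairs of $E^i_t$. Suppose that for $|t|\le i$, every window of $E^i_t$ satisfies the following up to an error $\tau_i\to0$:

(a) it obeys (5);

(b) its first state is the second state of a window in $E^i_{t-1}$;

(c) its pair at each time $t<s<t+D$ obeys the inequalities defining $\mathcal T(S^i_s)$.

Then, along a subsequence, each $E_t^i$ converges in Hausdorff distance to a set $E_t$. The first pairs of these sets form a family of level $\delta$, and every window of $E_t$ extends to a motion confirmed at stage $t$.

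*Proof.* The maps are uniformly Lipschitz, and (a) bounds their values at zero. The nonempty compact subsets of a closed ball form a compact space in Hausdorff distance. Arzelà–Ascoli and a diagonal argument thus give limits of the maps and of the sets. The envelopes depend continuously on the sample, so (a)–(c) hold exactly in the limit.

Given a window in $E_t$, use (b) to prepend the first pair of a window in $E_{t-1}$, and repeat. The resulting motion satisfies (7). ∎

### B. Optimal Gain at a Given Lag

**Theorem 1 (Optimal Gain).** Suppose Assumptions 1 and 2 hold.

(i) For every $(f,g)\in\mathcal F$, the observer (4) has gain $\gamma_D$.

(ii) There is one $(f,g)\in\mathcal F$ with the following property. For every $\gamma<\gamma_D$, there are $\delta>0$ and an admissible periodic trajectory on which every lag-$D$ observer has $\limsup_k\varepsilon^z_k>\gamma\delta$.

*Proof of (i).* The model framers are monotone in $t$, bounded and uniformly Lipschitz, so they converge uniformly on $\mathcal Z$. Hence, for $t<s<t+D$ and $t\to\infty$,
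$$\overline h_t\le\overline h_{s+1}+o(1)\le\overline h^{G_s}+o(1)\quad\text{on }\mathcal Z,$$
and symmetrically for $\underline h_t$.

Choose $t_i\ge2i+D$ along which $\varepsilon^z_{t_i+D}$ tends to its limit superior. Let $E^i_t$ be $W_{t_i+t}$ minus the true window, with the maps (6). Lemma 1 gives a family of level $\delta$ whose spread is at least that limit superior. By rescaling, this spread is at most $\gamma_D\delta$.

*Proof of (ii). Step 1: a periodic family.* Take a family of level one and two motions confirmed at stage $-D$ with $\|e_0-e_0'\|_\infty>\gamma$. Let $M$ bound all confirmed motions.

For $L\ge D$, put $\lambda_s=\max(0,1-|s|/L)$. At time $s$, multiply the sample and all motions by $\lambda_s$, and rescale the maps by $\lambda_s$. Where $\lambda_s=0$, use the linear maps $A,C$. This preserves (7). The new residual of the dynamics is $\lambda_s$ times the old one plus $(\lambda_{s+1}-\lambda_s)e_{s+1}$.

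All samples and motions now vanish for $|s|\ge L$. Repeating the block $-L\le s<L$ therefore gives a family of period $P=2L\ge D$ and level $1+M/L$. For large $L$, its spread exceeds $\gamma$ times its level.

*Step 2: a plant.* Take $P$ cubes from Proposition 1 inside $\mathcal Z$, and index their centers $c_s$ periodically. Let $\ell$ be the least distance between distinct centers, and put $b=\min(\beta,\ell\min_j\kappa_j/4)$. Rescale the family by a factor so small that every confirmed motion has $c_s+e_s$ in the corresponding cube and
$$|\eta_{s,j}|+\kappa_j\|e_s\|\le b/2\quad\text{for all }j.\tag{8}$$
Let $\delta$ be the resulting level. Patch the maps $(f_s,g_s)$ into a pair $(f,g)\in\mathcal F$. Using disjoint groups of cubes for a sequence of values $\gamma\uparrow\gamma_D$ gives one pair that serves for all $\gamma$.

Let the true system have
$$h=0,\quad z_s=c_s,\quad w_s=-f_s(0),\quad v_s=-g_s(0),\quad u_s=c_{s+1}-f(c_s)-w_s.$$
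For any confirmed motion, the states $z'_s=c_s+e_s$ and the values $\eta_s$ reproduce the record with noise at most $\delta$.

*Step 3: no sound update removes the family.* Put $Q_s=(c_s,0)+S_s$ and
$$\overline\psi=\min\big(b\mathbf 1,\min_s\overline h^{Q_s}\big),\qquad \underline\psi=\max\big(-b\mathbf 1,\max_s\underline h^{Q_s}\big).$$
These maps lie in $\mathcal H$ and satisfy $\underline\psi\le0\le\overline\psi$. We claim that every lag-$D$ observer satisfies
$$X_t\supseteq\{z:(z,\eta)\in Q_t\text{ for some }\eta\},\qquad \underline h_t\le\underline\psi,\qquad \overline h_t\ge\overline\psi.\tag{9}$$
This holds at $t=0$. Suppose it holds at $t$, and take a motion confirmed at any stage $t'\ge t$. Define
$$h'_j(z)=\min\Big(\overline\psi_j(z),\ \min_{t\le s<t+D}\big(\eta_{s,j}+\kappa_j\|z-z'_s\|\big)\Big).\tag{10}$$

By (8), the cone indexed by $s$ is at least $b$ whenever $\|z-c_s\|\ge\ell/2$. The same holds for $\overline h_j^{Q_s}$ and $-\underline h_j^{Q_s}$. Also $\|e_s\|\le\ell/8$, and the $D$ centers in (10) are distinct. It follows from (7) that $\underline\psi(z'_s)\le\eta_s\le\overline\psi(z'_s)$, and then that $h'(z'_s)=\eta_s$. Since $\underline\psi_j$ is $\kappa_j$-Lipschitz, it lies below each cone. Thus $\underline\psi\le h'\le\overline\psi$, and $(h',z')$ is an explanation at stage $t$.

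Taking $t'=t+1$ and using (2) proves the first part of (9) at $t+1$.

Next fix $z$ and $j$. At most one center $c_s$ in (10) is at distance less than $\ell/2$ from $z$. If there is none, use the zero motion. Otherwise use a motion confirmed at stage $s$ through a point of $Q_s$ attaining $\overline h_j^{Q_s}(z)$. In either case $h'_j(z)=\overline\psi_j(z)$, so (2) gives $\overline h_{t+1,j}(z)\ge\overline\psi_j(z)$. The argument for the lower framer is symmetric. This proves (9).

The state framers therefore contain $c_{t+D}+e_{t+D}$ for every motion confirmed at stage $t$. By periodicity, $\limsup_k\varepsilon_k^z$ is at least the spread, which exceeds $\gamma\delta$. ∎

### C. Minimal Lag & Learning Rate

We allow inexact computation of $W_t$. A compact superset $\widehat W_t$, contained in a fixed bounded set, is *$\theta$-accurate* if its elements violate each constraint in (3) by at most $\theta\max(\operatorname{diam}\widehat W_t,\delta)$. Violation of $z_t'\in X_t$ is measured by distance. Using $\widehat W_t$ in (4) still gives a lag-$D$ observer.

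**Theorem 2 (Minimal Lag & Learning Rate).** Under Assumptions 1 and 2,
$$\gamma_D<\infty\iff D\ge D^*.$$
If $D\ge D^*$, there are $K,\theta>0$, independent of $(f,g)\in\mathcal F$, $h$ and $\delta$, such that (4) satisfies
$$\#\{k\ge D:\max(\varepsilon^z_k,\varepsilon^h_k)>\epsilon\}\le K\epsilon^{-n}\quad\text{for all }\epsilon>K\delta\tag{11}$$
on every admissible trajectory. This holds with exact or $\theta$-accurate windows, and also for $\delta=0$.

*Proof.* If $D<D^*$, some family of level zero has positive spread. Every rescaling of it is also a family of level one, so $\gamma_D=\infty$. For $D\ge D^*$ it suffices to prove (11), since Theorem 1(ii) then gives $\gamma_D\le K$.

*Step 1: halving.* There are $L$ and $\tau\in(0,1]$ with the following property. Suppose compact sets $E_t\ni0$, $|t|\le L+D$, have radius at most one and satisfy (a)–(c) for $|t|\le L$, with $\delta=0$ and error $\tau$. Then $E_0$ has radius at most $1/2$.

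Otherwise, take counterexamples with $L=i$ and $\tau=1/i$. Lemma 1 would give a family of level zero with a nonzero confirmed motion, contradicting $D\ge D^*$. Set $\theta=\tau/4$ and $L'=L+D$.

*Step 2: few samples are new.* Let $R_t$ be the radius of the computed window set after subtracting the true window. There is a constant $\rho_0$ with $R_t\le\rho_0$ for all $t$.

For $0<\rho\le\rho_0$, partition $\mathbb R^{n+p}$ into grid cubes of diameter $\tau\rho/(2+2\bar\kappa)$. The *type* of $G_s$ is the set of cubes it meets. Call $s$ *$\rho$-new* if $R_s\le\rho$ and no $G_{s'}$ with $s'\le s-D$ has the same type.

The graph of $h$ over $\mathcal Z$ meets $O(\rho^{-n})$ cubes. If $R_s\le\rho$, the cube containing $(z_s,h(z_s))$ leaves only a bounded number of possible types. Each type accounts for at most $D$ new times. Hence there are $O(\rho^{-n})$ $\rho$-new times.

If $R_s\le\rho$ and $s$ is not $\rho$-new, a sample of the same type was stored by stage $s-D$. Therefore
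$$\overline h_t\le\overline h^{G_s}+\tfrac{\tau\rho}{2}\mathbf 1,\qquad \underline h_t\ge\underline h^{G_s}-\tfrac{\tau\rho}{2}\mathbf 1\qquad(t>s-D).\tag{12}$$
In other words, the observer is already constrained by the tube of $G_s$ before it computes $G_s$.

*Step 3: combining scales.* Let $\rho\ge4\delta/\tau$ and $t\ge L'$. Suppose every $s$ with $|s-t|\le L'$ has $R_s\le\rho$ and is not $\rho$-new. Subtract the true windows and rescale by $1/\rho$. Conditions (a), (b), (c), with level zero, then hold with errors at most $\delta/\rho+2\theta$, $2\theta$ and $2\theta+\tau/2$, respectively. The last bound uses (12). All three are at most $\tau$, so $R_t\le\rho/2$.

Put $\rho_i=2^{-i}\rho_0$, and count time zero as new at every scale. Suppose $\rho_{m-1}\ge4\delta/\tau$ and $R_t>\rho_m$. Within distance $L'$ of $t$ there is then a $\rho_{m-1}$-new time or a time $s$ with $R_s>\rho_{m-1}$. By induction, $t$ is within $(m-i)L'$ of a $\rho_i$-new time for some $i<m$. Consequently
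$$\#\{t:R_t>\rho_m\}\le\sum_{i<m}\big(2(m-i)L'+1\big)\,O(2^{in})=O(2^{mn}).$$

If $R_{k-D}\le\rho_m$, then $\varepsilon^z_k=O(\rho_m)$. If $R_k\le\rho_m$ and $k$ is not $\rho_m$-new, then (12) gives $\varepsilon^h_k=O(\rho_m)$. Choosing $\rho_m$ comparable to a sufficiently small multiple of $\epsilon$ proves (11). Large $\epsilon$ causes no difficulty, because both errors are uniformly bounded. ∎

**Remark 1 (Optimality of the Exponent).** No correct observer can lower the exponent $n$ in (11). Take $h=0$, no noise and a small $\epsilon$. Let the input visit $\Omega(\epsilon^{-n})$ points at mutual distance at least $\epsilon/\kappa_1$. At time $k$, both functions $\pm\max(0,\epsilon-\kappa_1\|\cdot-z_k\|)$ are consistent choices of $h_1$. The model error at $z_k$ is therefore at least $2\epsilon$.

**Remark 2 (Computation).** For $\delta>0$, subdivision [19] produces $\theta$-accurate sets. Start from a cube containing all windows and split each side into $q$ parts. Discard a cell if the Lipschitz bound at its center shows that a constraint fails throughout it. If the survivors fit in a subcube of half the side, repeat there. Stop otherwise, or when the side is at most $\delta$.

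The final violation is $O(\max(\operatorname{diam}\widehat W_t,\delta)/q)$, so a fixed $q$ suffices. Each set is then a bounded number of boxes. As $\delta\to0$, a stage uses $O(\log(1/\delta))$ evaluations of $f$, $g$ and the model framers. The constant is exponential in the window dimension.

### D. Lag One & Unlimited Memory

**Theorem 3 (The Two Extremes).** Suppose Assumptions 1 and 2 hold.

(i) The optimal gain $\gamma_1$ is attained by (4) with the model framers frozen at $\pm\beta\mathbf 1$.

(ii) The following are equivalent.

1. $D^*<\infty$.
2. Every $(f,g)\in\mathcal F$ has a correct observer of finite gain, with no restriction on memory.
3. No sequence of maps in $\mathcal F$ has a nonzero bounded motion of level zero of either of these kinds:
   - (A) a motion on $\mathbb Z$;
   - (B) a motion on $(-\infty,0]$ with $|\eta_{s,j}|\le\kappa_j\|e_s\|$ for all $s<0$ and all $j$.

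Excluding (A) parallels the hyperbolicity condition of stable inversion [14]. Excluding (B) is a detectability condition.

*Proof.* (i) The proof of Theorem 1(i) uses the model update only to verify condition (c) of Lemma 1. For $D=1$ that condition is empty.

(ii) Theorem 2 gives $1\Rightarrow2$.

For $2\Rightarrow3$, suppose a motion of kind (A) or (B) exists, with bound $M$. After shifting, and truncating in case (B), assume $e_0\ne0$. Taper, repeat and embed it as in Steps 1 and 2 of Theorem 1(ii), with a small scale $\sigma$ and separate cubes for each $L$. The noise level is $\delta=\sigma M/L$. Denote the resulting motion by $(\tilde e_s,\tilde\eta_s)$.

In case (A), prescribe $h'(c_s+\tilde e_s)=\tilde\eta_s$ over one period. For small $\sigma$, these values extend to a member of $\mathcal H$, by [18] and truncation at $\pm\beta$. The trajectories $c_s$ and $c_s+\tilde e_s$ have the same record.

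In case (B), prescribe these values for $-L<s<0$, and also $h'(c_s)=0$ for all $s$. The inequality in (B) makes the prescriptions compatible. For any positive multiple $k$ of $2L$, a trajectory of $h'$ can follow $c_s$ until time $k-L$, and then $c_s+\tilde e_s$ until time $k$. Its record up to time $k$ is the true record.

In both cases every correct observer has $\varepsilon^z_k\ge\sigma\|e_0\|_\infty$ infinitely often. Its gain is at least $L\|e_0\|_\infty/M$ for every $L$, contradicting statement 2.

For $3\Rightarrow1$, suppose every $D$ has a nontrivial family of level zero. Rescale and shift it so that all samples have radius at most one and $S_0$ contains a point of norm at least $1/2$. A motion confirmed at stage zero through this point satisfies
$$|\eta_{s,j}|\le1+\kappa_j+\kappa_j\|e_s\|\qquad(s<D).$$
Let $M_D=\sup_{s\le D}\|e_s\|$. If $M_D$ has a bounded subsequence, limits of the maps and motions give a nonzero motion of kind (A).

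Otherwise $M_D\to\infty$. For large $D$ the supremum is attained, since $\|e_s\|\le1$ for $s\le0$. Shift a maximizing time to zero and rescale by $1/M_D$. A subsequential limit is a motion of kind (B) with $\|e_0\|=1$. ∎

### E. Linear Known Dynamics

Let $\Delta_f=0$ and $\Delta_g=0$, and assume that $(A,C)$ is detectable. Motions of level zero now obey $e_{s+1}=Ae_s+B\eta_s$ and $Ce_s=0$. Let $\mathcal M_D$ be the finite-dimensional linear space of restrictions to $[0,D]$ of bounded such motions on $(-\infty,D]$.

Consider the linear program that asks for $a\in\mathbb R^p$ and $p$ motions $(e^j,\eta^j)\in\mathcal M_D$ with
$$a\ge0,\qquad \textstyle\sum_ja_j=1,\qquad \eta^j_{0,j}\ge a_j,\qquad |\eta^j_s|\le a\quad(0<s<D).\tag{13}$$
Let $D_0\le\infty$ be the least $D$ for which it is infeasible.

**Theorem 4 (Finite Tests).** For a detectable linear known part, the following hold.

(i) If $D<D^*$, there is an admissible trajectory with $\delta=0$ on which every lag-$D$ observer has $\limsup_k\varepsilon^z_k>0$.

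(ii) $D^*\ge D_0$, with equality for all sufficiently small $\bar\kappa$.

(iii) Let $\|\cdot\|$ be the maximum norm, and let $\lambda$ range over the $2n$ signed coordinate vectors. For an array $a=(a_{j\lambda})$, put $\Psi^a_j(e)=\max_\lambda(a_{j\lambda}+\kappa_j\lambda^\top e)$. For any Lipschitz constants, $D<D^*$ if and only if there are a nonzero $a\ge0$ and, for each $(j,\lambda)$, a motion in $\mathcal M_D$ with
$$\eta_{0,j}-\kappa_j\lambda^\top e_0\ge a_{j\lambda},\qquad -\Psi^a(-e_s)\le\eta_s\le\Psi^a(e_s)\quad(0<s<D).\tag{14}$$
This is a finite union of linear feasibility problems.

*Proof.* Given a nontrivial family of level zero, let $S$ be the closure of the union of all $\pm S_t$. By linearity and time invariance, $S_t\equiv S$ is again such a family. It has period $D$, so Steps 2 and 3 of Theorem 1(ii) apply directly with $\delta=0$. This proves (i).

For a symmetric sample and the maximum norm, the numbers $a_{j\lambda}=\sup_S(\eta_j-\kappa_j\lambda^\top e)$ satisfy $\overline h^S(e)=\Psi^a(e)$ and $\underline h^S(e)=-\Psi^a(-e)$. They are nonnegative, and all vanish only if $S=\{0\}$. Confirmed motions through the maximizers give (14).

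Conversely, take motions satisfying (13) or (14), with bounded backward extensions. Let $S$ consist of zero, all their pairs at times $s\le0$, and the negatives of these pairs. The inequalities at time zero give $\overline h^S\ge a$ or $\overline h^S\ge\Psi^a$, respectively. By symmetry, all later pairs lie in $\mathcal T(S)$. Shifts of these motions and their negatives show that $S_t\equiv S$ is a nontrivial family. This proves (iii) and $D^*\ge D_0$.

Finally, suppose $D=D_0$ is finite and admits nontrivial families along a sequence $\bar\kappa\to0$. Take them constant in time, symmetric and of radius one, and put $a_j=\max_S\eta_j$. Their confirmed motions are uniformly bounded and satisfy $|\eta_{s,j}|\le a_j+\kappa_j(1+\|e_s\|)$.

Pass to limits of $a$, of motions through the $p$ maximizers, and of a motion through a point of norm one. If the limit of $a$ is nonzero, scaling gives a solution of (13), a contradiction. If it is zero, the last motion gives a nonzero bounded backward orbit of $A$ in $\ker C$. By Proposition 2, this contradicts detectability. ∎

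Now let $p=1$ and $\kappa=\kappa_1$. Suppose the relative degree $r=\min\{i\ge1:CA^{i-1}B\ne0\}$ is finite. Put
$$F=-(CA^{r-1}B)^\dagger CA^r,\qquad Z=A+BF.$$
The invariant zeros are the eigenvalues of $Z$ on its largest invariant subspace inside $\ker C$. Let $\zeta_1,\dots,\zeta_\nu$ be those outside the closed unit disk, with multiplicity, and let $\mathcal N$ be the corresponding spectral part of that subspace.

**Definition 5 (Peak Index).** Consider the real solutions $(x_t)_{t\ge0}$ of the linear recurrence with characteristic roots $1/\zeta_1,\dots,1/\zeta_\nu$. The *peak index* $\mu$ is the least $m\ge0$ such that every nonzero solution satisfies
$$\sup_{t\ge m}|x_t|<\sup_{t\ge0}|x_t|.$$

The recurrence is stable, so $\mu$ is finite. If $\nu=0$, then $\mu=0$. Otherwise $\mu-1$ is the latest time at which a solution can peak, and the initial values $(0,\dots,0,1)$ show that $\mu\ge\nu$. Peaks of stable recurrences are studied in [20].

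**Theorem 5 (Lag Formula).** Let the known part be linear and detectable, with $p=1$ and $r<\infty$. If a zero lies on the unit circle, then $D^*=\infty$. Otherwise
$$D^*\ge D_0=r+\mu,$$
with equality for all sufficiently small $\kappa$. Moreover, in this case:

- If $\nu=0$, then $D^*=r$ for every $\kappa$.
- If $\nu=1$, choose $\xi\in\mathcal N$ with $F\xi=1$. Then $D^*=r+1$ for $\kappa\|\xi\|<1$, and $D^*=\infty$ for $\kappa\|\xi\|\ge1$.

*Proof.* A zero on the unit circle gives a motion of kind (A), so Theorem 3 applies. Assume there is none.

Take a bounded motion of level zero on $(-\infty,D]$. For $s\le D-r$,
$$0=Ce_{s+r}=CA^re_s+CA^{r-1}B\eta_s.$$
Hence $\eta_s=Fe_s$ and $e_{s+1}=Ze_s$, and Proposition 2 gives $e_s\in\mathcal N$. Conversely, any backward orbit in $\mathcal N$ gives a bounded motion. Its last $r-1$ values of $\eta$ may be chosen freely, because they do not affect the output by time $D$.

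The pair $(Z|_{\mathcal N},F)$ is observable, since an eigenvector annihilated by $F$ would contradict detectability. By Cayley–Hamilton and a dimension count, the sequence $x_t=\eta_{D-r-t}$ therefore ranges over all solutions in Definition 5.

For $D<r$, program (13) is solved by a unit impulse $\eta_0=1$ with zero past. For $D=r+m$, it is feasible exactly when some solution has $x_m\ge1\ge|x_t|$ for all $t<m$. Such a solution shows that $m<\mu$. Conversely, if $m<\mu$, some nonzero solution peaks at a time at least $m$. Shifting and normalizing it gives the required solution. Thus $D_0=r+\mu$, and Theorem 4 applies.

If $\nu=0$ and $D=r$, every confirmed motion has a zero pair at its own stage, so all families of level zero are trivial.

Let $\nu=1$, so that $\mu=1$. If $\kappa\|\xi\|\ge1$, the orbit $\zeta_1^s(\xi,1)$ is a motion of kind (B). Otherwise take a family of level zero and lag $r+1$. Its samples consist of points $\eta(\xi,1)$. Let $b$ be the supremum of $|\eta|$ over all of them. Since $\kappa\|\xi\|<1$, no point of this line with $|\eta|>b$ lies in any of their tubes. The next pair after $\eta(\xi,1)$ is $\zeta_1\eta(\xi,1)$, so (7) gives $|\zeta_1|b\le b$. Hence $b=0$. ∎

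With one unstable zero and $\kappa\|\xi\|<1$, one extra step thus suffices, however close the zero is to the unit circle. With two, the answer depends on arithmetic.

**Corollary 1 (No Bound in Terms of Dimension).** Suppose the unstable zeros are $e^{\alpha\pm\mathrm i\vartheta}$, with $\alpha>0$ and a fixed $\vartheta\in(0,\pi)$.

(i) If $\vartheta/\pi$ is rational with denominator $q$, then $\mu\le q$ for every $\alpha$.

(ii) If $\operatorname{dist}(j\vartheta,\pi\mathbb Z)\ge c/j$ for some $c>0$ and all $j\ge1$, then $\mu=\Theta(\alpha^{-1/3})$ as $\alpha\to0$.

In particular, $D^*$ takes arbitrarily large finite values for $n=3$ and $p=l=r=1$.

*Proof.* The solutions are the multiples of $e^{-\alpha t}\cos(\vartheta t+\varphi)$. In case (i), $|x_{t+q}|=e^{-\alpha q}|x_t|$, which gives the claim.

In case (ii), take $x_t=e^{-\alpha(t-m)}\cos(\vartheta(t-m))$. Then $|x_{m-j}|\le\exp(\alpha j-c^2/(2j^2))$ for $1\le j\le m$. This solution peaks at $m$ whenever $m^3\le c^2/(2\alpha)$, which gives the lower bound.

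For the upper bound, Dirichlet's theorem gives a reduced fraction with denominator $q\le N$ within $1/(qN)$ of $\vartheta/\pi$. The hypothesis forces $q\ge cN/\pi$. Hence any $N$ consecutive multiples of $\vartheta$ are $O(1/N)$-dense modulo $\pi$. For large $m$ we can thus choose $j_1,j_2\in[m/2,m]$ with $j_1\vartheta\equiv a_1$ and $j_2\vartheta\equiv-a_2$ modulo $\pi$, where $0<a_1,a_2\le c'/m$. The identity
$$\sin(a_1+a_2)\cos\chi=\sin a_2\cos(\chi-a_1)+\sin a_1\cos(\chi+a_2)$$
then gives, for every solution and every $t\ge m$,
$$|x_t|\le\frac{e^{-\alpha m/2}}{\cos(c'/m)}\,\sup_s|x_s|.$$
The factor is less than one once $m$ exceeds a constant times $\alpha^{-1/3}$.

For the last claim, take the shift register $z^+=(z_2,z_3,h(z))$ with output $y=z_3-2e^\alpha\cos\vartheta\,z_2+e^{2\alpha}z_1$. Its known part is detectable, with $r=1$ and the stated zeros. Let $\vartheta/\pi$ be a quadratic irrational and apply Theorem 5 with small $\kappa$. ∎

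## V. Illustrative Example

Consider the following system in the form of [1], with inputs and noise as in (1):
$$x_{k+1}=d_k,\qquad d_{k+1}=h(x_k,d_k),\qquad y_k=d_k-\varphi(x_k).$$
The known map $\varphi$ has slopes in $[\zeta,\bar\zeta]$ with $\zeta>1$, and $h$ is $\kappa$-Lipschitz in the maximum norm. We claim that
$$D^*=2\quad\text{if }0<\kappa<\zeta,\qquad D^*=\infty\quad\text{if }\kappa\ge\zeta.$$
The linear member $\varphi(x)=\zeta x$ has $r=1$, the single zero $\zeta$, and $\xi=(\zeta^{-2},\zeta^{-1})$. Theorem 5 gives both lower bounds.

For the upper bound, let $\kappa<\zeta$ and take a family of lag two and level zero. The pairs at time $s$ lie on the curve $e^d=\varphi_s(e^x)$, $\eta=\varphi_{s+1}(e^d)$. Any two points of this curve satisfy $|\eta-\eta'|\ge\zeta\|e-e'\|$. Let $b$ be the supremum of $|\eta|$ over the samples. Since $\kappa<\zeta$, no point of the curve with $|\eta|>b$ lies in $\mathcal T(S_s)$. But $|\eta_{t+1}|\ge\zeta|\eta_t|$, so $\zeta b\le b$ and the family is trivial.

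The difference between the two lags is visible without inputs or noise. Take $\varphi(x)=\zeta x$, $\kappa<\zeta$, $h=0$, $\delta=0$, and $z_k\equiv0$ in the interior of $\mathcal Z$.

- **At lag one**, a small segment $\{\eta(\xi,1):|\eta|\le b\}$ is self-confirming. Step 3 of Theorem 1(ii) applies with period one and $\ell=\infty$. Every lag-one observer keeps a state interval of width bounded away from zero, however small $\kappa$ is.
- **At lag two**, each sample of (4) is such a segment. Its tube excludes the rest of the line, so the next segment satisfies $b_{t+1}\le b_t/\zeta$. Both errors decay geometrically.

The shape of the samples also matters. The tube of the segment's bounding box meets the line in $|\eta|\le b(\zeta+\kappa)/(\zeta-\kappa)$. If (4) stores single boxes, as in [1], it therefore stalls on this trajectory whenever $\zeta^{D-1}\le(\zeta+\kappa)/(\zeta-\kappa)$.

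## VI. Conclusion & Future Work

For bounded-Jacobian classes on a bounded domain, we characterized the lag at which an interval observer can learn from its own estimates, and the optimal gain at every lag. At or above the minimal lag, one observer learns at the optimal order without excitation. For a detectable linear known part with one weakly nonlinear unknown function, the lag is determined by the relative degree and the zeros.

The lower bounds are worst-case statements over the class and the inputs, so a particular plant or record may benefit from a shorter lag. We have not given a finite test for $D^*$ when the Jacobian intervals have positive width. That question, implementations with polynomial cost in the dimension, and continuous-time systems remain open.
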